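\documentclass[letterpaper]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\wsd}{\trianglerighteq}
\newcommand{\sd}{\vartriangleright}
\newcommand{\floor}[1]{\lfloor #1 \rfloor}

\begin{document}
\title{Responsiveness and Averaging Characterize Stochastic Dominance under Uniform Tie-breaking for Weak and Interval Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When ties are broken uniformly at random, sets of tied alternatives can be compared by stochastic dominance. For linear preferences, Meir (2016) axiomatized this comparison by passing to multisets and adding a duplication axiom. We show that transitivity and two classical axioms on ordinary sets, Responsiveness and Averaging, suffice. This holds for all interval preorders, a class that contains the linear, weak and interval orders. Among preorders with a unique best and a unique second-best alternative, it holds for no others. For linear orders we also determine all cover relations of stochastic dominance. It follows that no finite list of unconditional axioms expressible in monadic second-order logic (such as Kelly, G\"ardenfors and Responsiveness) gives a characterization for every number of alternatives.
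\end{abstract}

\section{Introduction}
An agent faces a nonempty set $X$ of tied alternatives from a finite set $C$, $|C|=m$, and the winner will be drawn from $X$ uniformly at random. Her preference $Q$ is a \emph{preorder} on $C$, that is, a reflexive and transitive relation $\succeq$, with strict part $\succ$. We thus allow both indifference and incomparability. We call $Q$ a \emph{weak order} if it is complete, and \emph{linear} if it is also antisymmetric.

A set $U\subseteq C$ is an \emph{upper set} if $a\succeq b\in U$ implies $a\in U$. Complements of upper sets are \emph{lower sets}. Put $p_X(S)=|X\cap S|/|X|$, and write
\[
X\wsd Y \quad\text{if}\quad p_X(U)\ge p_Y(U)\ \text{ for every upper set } U.
\]
Equivalently, $p_X(D)\le p_Y(D)$ for every lower set $D$. In particular, reversing $Q$ reverses $\wsd$; we refer to this as \emph{duality}. If $X\wsd Y$ and one of the inequalities is strict, then $X$ \emph{stochastically dominates} $Y$, written $X\sd Y$. We abbreviate stochastic dominance by SD.

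For instance, if $a\succ b\succ c\succ d$, then $\{a,c\}\sd\{a,b,c,d\}$, while $\{a,d\}$ and $\{b,c\}$ are incomparable. SD records the comparisons on which all consistent utilities agree. Here $u:C\to\mathbb R$ is \emph{consistent} with $Q$ if $a\succeq b$ implies $u(a)\ge u(b)$ and $a\succ b$ implies $u(a)>u(b)$. We write $u(X)$ for the mean of $u$ on $X$.

\subsection{Axioms}
\citet{meir2016} asked for a description of SD by familiar axioms, with no reference to lotteries or utilities. An \emph{extension} is a preorder on the nonempty subsets of $C$, also written $\succeq$, with strict part $\succ$. A comparison is \emph{entailed} by $Q$, some axioms, and transitivity if it holds in every extension that satisfies these axioms. The axioms \emph{characterize} SD if the entailed weak and strict comparisons are exactly $\wsd$ and $\sd$.

We consider four axioms from the literature.\footnote{We state G in its usual two-sided form. The table in \citep{meir2016} displays only its first line, but the proofs there use both.} In Axiom~R, the alternatives $a,b$ are distinct and $W\subseteq C\setminus\{a,b\}$ may be empty. In Axiom~AV, the sets $X,Y$ are nonempty and \emph{disjoint}.

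\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Axiom & Origin & Requirement\\
\hline\hline
\textbf{K} & \citet{kelly1977} & $x\succeq y$ for all $x\in X,\ y\in Y\ \Rightarrow\ X\succeq Y$\\
 & & $x\succ y$ for all $x\in X,\ y\in Y\ \Rightarrow\ X\succ Y$\\
\hline
\textbf{G} & \citet{gardenfors1976} & $a\succ x$ for all $x\in X\ \Rightarrow\ \{a\}\succ X\cup\{a\}\succ X$\\
 & & $x\succ b$ for all $x\in X\ \Rightarrow\ X\succ X\cup\{b\}\succ\{b\}$\\
\hline
\textbf{R} & Responsiveness & $a\succeq b\ \Rightarrow\ W\cup\{a\}\succeq W\cup\{b\}$\\
 & \citep{roth1985} & $a\succ b\ \Rightarrow\ W\cup\{a\}\succ W\cup\{b\}$\\
\hline
\textbf{AV} & Averaging & $X\succeq Y\ \Rightarrow\ X\succeq X\cup Y\succeq Y$\\
 & \citep{bolker1967,fishburn1972} & $X\succ Y\ \Rightarrow\ X\succ X\cup Y\succ Y$\\
\hline
\end{tabular}
\end{center}

Axioms K, G and R are \emph{unconditional}: once $Q$ is given, each of them lists comparisons that must hold. Axiom AV derives new comparisons between sets from a previous one.

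The closest earlier work is that of \citet{meir2016}, who treats linear $Q$. He shows that K+G+R characterize SD on the pairs of Plurality outcomes that differ by one vote, but not on all pairs. To cover all pairs, his main theorem requires the agent to rank \emph{multisets}, and uses K, R and a new axiom, Monotone Duplication. He also gives a componentwise test for SD, called match-domination. A test of this kind appears in the study of extensions consistent with expected utility by \citet{can2009}.

Averaging has been used to obtain numerical representations of complete rankings. In particular, \citet{gravel2012}, following \citet{fishburn1972}, characterize rankings by mean utility using Averaging, an independence axiom for sets of equal size, and richness and Archimedean conditions. \citet{kothiyal2014} characterize mean utility on sequences, where outcomes can be repeated. In our setting the ranking is incomplete, $C$ is a fixed finite set, and no alternative can be repeated. See \citet{barbera2004} for a survey of set rankings.

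\subsection{Contribution}
Meir's example of a comparison that K+G+R miss is $X=\{x_1,x_2\}$ against $Y=\{y_1,\dots,y_4\}$, where $x_1\succ y_1\succ y_2\succ x_2\succ y_3\succ y_4$. Averaging settles it. Axiom R gives $X\succ\{y_2,y_4\}$, so AV gives $X\succ\{x_1,x_2,y_2,y_4\}$, and the last set is better than $Y$ by R. We turn this argument into a general procedure, which runs Euclid's algorithm on the sizes of the two sets. Our results are as follows.
\begin{enumerate}
\item Axioms R+AV characterize SD for every interval preorder, and hence for every linear, weak or interval order (Theorem~\ref{th:main}). Compared with Meir's theorem, this removes the multisets, uses only classical axioms, and allows indifferent and incomparable alternatives. The derivations have linear length and stay inside $X\cup Y$.
\item Among preorders with a unique best and a unique second-best alternative, R+AV characterize SD \emph{only} for interval preorders (Theorem~\ref{th:domain}). For arbitrary preorders, multisets can still be avoided by a variant of AV with many premises (Proposition~\ref{pr:all}).
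\item For linear $Q$, we determine the comparisons that every unconditional characterization on sets must list (Theorem~\ref{th:covers}). We deduce that no finite list of unconditional axioms in monadic second-order logic works for all $m$ (Theorem~\ref{th:mso}). We also find exactly the pairs of set sizes for which K+G+R suffice (Proposition~\ref{pr:KGR}).
\end{enumerate}

\section{Characterization of Stochastic Dominance without Multisets}

\begin{definition}\label{def:interval}
$Q$ is an \emph{interval preorder} if for any four distinct alternatives $a,b,c,d$,
\[
a\succeq b\ \text{ and }\ c\succeq d\quad\Rightarrow\quad a\succeq d\ \text{ or }\ c\succeq b.
\]
\end{definition}
Every weak order qualifies, since a violation would give $d\succ a\succeq b\succ c\succeq d$. The antisymmetric interval preorders are the interval orders of \citet{fishburn1970}. They describe an agent who knows the value of each alternative only up to an interval, and ranks two alternatives when their intervals are disjoint. The definition is invariant under reversing $Q$.

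A \emph{swap} replaces a set $W\cup\{a\}$ by $W\cup\{b\}$, where $a\succeq b$ are distinct alternatives outside $W$. For any swap we have $W\cup\{a\}\wsd W\cup\{b\}$, and the dominance is strict exactly when $a\succ b$. The first lemma is a standard consequence of Hall's theorem.

\begin{lemma}\label{lem:equal}
Let $Q$ be any preorder. If $X\wsd Y$ and $|X|=|Y|$, then $Y$ is reached from $X$ by at most $|X|$ swaps inside $X\cup Y$.
\end{lemma}
\begin{proof}
For $S\subseteq X\setminus Y$, let $D$ be the lower set generated by $S$. Since $|X\cap D|\le|Y\cap D|$, we have $|S|\le|(X\setminus Y)\cap D|\le|(Y\setminus X)\cap D|$. By Hall's theorem there is a bijection $\varphi:X\setminus Y\to Y\setminus X$ with $x\succeq\varphi(x)$ for all $x$. Replace each $x\in X\setminus Y$ by $\varphi(x)$, one at a time.
\end{proof}

The next lemma is the main step. It reduces a comparison between sets of sizes $k<n$ to a comparison between \emph{disjoint} sets of sizes $k$ and $n-k$.

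\begin{lemma}\label{lem:euclid}
Let $Q$ be an interval preorder, and let $X\wsd Y$ with $k=|X|<|Y|=n$. There is a set $Z\subseteq Y\setminus X$ of size $n-k$ such that $X\wsd Z$, and $Y$ is reached from $X\cup Z$ by at most $k$ swaps inside $X\cup Y$.
\end{lemma}
\begin{proof}
For $x\in X$ let $N(x)=\{y\in Y\setminus X: x\succeq y\}$. These sets are nested. Indeed, if $y\in N(x)\setminus N(x')$ and $y'\in N(x')\setminus N(x)$, then $x,y,x',y'$ are distinct and violate Definition~\ref{def:interval}. Enumerate $X=\{x_1,\dots,x_k\}$ so that the sets $N_i=N(x_i)$ satisfy $N_1\subseteq\dots\subseteq N_k$. Let $r_i=|\{x_1,\dots,x_i\}\setminus Y|$.

Let $D_i$ be the lower set generated by $x_1,\dots,x_i$. Then $(Y\setminus X)\cap D_i=N_i$, so $X\wsd Y$ gives
\[
n|X\cap D_i|\ \le\ k|Y\cap D_i|\ =\ k|X\cap Y\cap D_i|+k|N_i|.
\]
Rearranging,
\begin{equation}\label{eq:hall}
k|N_i|\ \ge\ (n-k)|X\cap D_i|+k|(X\setminus Y)\cap D_i|\ \ge\ (n-k)i+kr_i.
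\end{equation}

In particular $|N_i|\ge r_i$. Going through $X\setminus Y$ in increasing order of index, we can therefore choose an injection $\varphi:X\setminus Y\to Y\setminus X$ with $\varphi(x_i)\in N_i$. For $y\in N_k$ let $\ell(y)=\min\{i:y\in N_i\}$. Among all such injections, fix one that maximizes $\sum_x\ell(\varphi(x))$. Let $Z$ consist of the elements of $Y\setminus X$ outside its image. Then $|Z|=n-k$, and replacing each $x\in X\setminus Y$ by $\varphi(x)$ leads from $X\cup Z$ to $Y$ by at most $k$ swaps.

We claim that
\begin{equation}\label{eq:rest}
k|N_i\cap Z|\ \ge\ (n-k)i\qquad(1\le i\le k).
\end{equation}
Fix $i$, and let $j\ge i$ be the largest index with $N_j\cap Z=N_i\cap Z$. Suppose that $\varphi(x_h)\in N_j$ for some $h>j$. By the choice of $j$, there is $z\in Z\cap(N_h\setminus N_j)$. Then $\ell(z)>j\ge\ell(\varphi(x_h))$, so sending $x_h$ to $z$ instead would increase the sum. This contradicts the choice of $\varphi$. Hence the elements that $\varphi$ maps into $N_j$ are exactly the $r_j$ elements of $\{x_1,\dots,x_j\}\setminus Y$. By~\eqref{eq:hall},
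\[
k|N_i\cap Z|=k|N_j\cap Z|=k(|N_j|-r_j)\ \ge\ (n-k)j\ \ge\ (n-k)i,
\]
which proves~\eqref{eq:rest}.

Finally, let $D$ be a lower set. If $D$ misses $X$, then $p_X(D)=0\le p_Z(D)$. Otherwise let $i$ be the largest index with $x_i\in D$. Then $|X\cap D|\le i$ and $N_i\subseteq D$, so
\[
p_X(D)\ \le\ \frac ik\ \le\ \frac{|N_i\cap Z|}{n-k}\ \le\ p_Z(D).
\]
Thus $X\wsd Z$.
\end{proof}

\begin{theorem}\label{th:main}
Let $Q$ be an interval preorder on $C$. For all nonempty $X,Y\subseteq C$, these statements are equivalent:
\begin{enumerate}
\item $X\sd Y$.
\item $Q$, Axioms R+AV and transitivity entail $X\succ Y$.
\item Every utility $u$ consistent with $Q$ has $u(X)>u(Y)$.
\end{enumerate}
The same holds with $\wsd,\succeq,\ge$ in place of $\sd,\succ,>$. Moreover, every entailed comparison has a derivation that involves only subsets of $X\cup Y$, and applies R at most $|X|+|Y|-1$ times and AV at most $\max\{|X|,|Y|\}-1$ times.
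\end{theorem}
\begin{proof}
(1) $\Leftrightarrow$ (3). This is well known, and we recall the argument. A weakly monotone function on $C$ is a constant plus a nonnegative combination of indicators of upper sets. So if $X\wsd Y$, its mean on $X$ is at least its mean on $Y$. Suppose also that $p_X(U)>p_Y(U)$ for an upper set $U$, and let $u$ be consistent. Then $u-\varepsilon\mathbf 1_U$ is weakly monotone for small $\varepsilon>0$, which gives $u(X)>u(Y)$.

Conversely, $u_0(c)=|\{c':c\succeq c'\}|$ is consistent, and so is $\mathbf 1_U+\varepsilon u_0$ for every upper set $U$ and $\varepsilon>0$. Letting $\varepsilon\to0$ in (3) gives $X\wsd Y$. A strict inequality in (3) excludes $Y\wsd X$.

(2) $\Rightarrow$ (1). It suffices to check that $\wsd$ is itself an extension satisfying both axioms. It is a preorder, and it satisfies R by the remark on swaps. If $V,W$ are nonempty and disjoint, and $\lambda=|V|/|V\cup W|$, then
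\begin{equation}\label{eq:mix}
p_V-p_{V\cup W}=(1-\lambda)(p_V-p_W),\qquad p_{V\cup W}-p_W=\lambda(p_V-p_W).
\end{equation}
Since $0<\lambda<1$, AV follows.

(1) $\Rightarrow$ (2). Call a pair $(V,W)$ with $V\wsd W$ \emph{settled} if the axioms derive $V\succeq W$, and also derive $V\succ W$ in case $V\sd W$. There are three ways to obtain settled pairs.
\begin{itemize}
\item If $W$ results from $V$ by a swap, then R settles $(V,W)$.
\item If $(V,V')$ and $(V',W)$ are settled, then transitivity settles $(V,W)$. Indeed, $V\sd W$ implies $V\sd V'$ or $V'\sd W$.
\item If $(V,W)$ is settled and $V\cap W=\emptyset$, then AV settles $(V,V\cup W)$ and $(V\cup W,W)$. Indeed, by~\eqref{eq:mix}, each of these dominances is strict exactly when $V\sd W$.
\end{itemize}
Let $X\wsd Y$, $k=|X|$ and $n=|Y|$. We show by induction on $k+n$ that $(X,Y)$ is settled within the stated bounds.

If $k=n$, apply Lemma~\ref{lem:equal}. This uses R at most $k\le 2k-1$ times and does not use AV.

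If $k<n$, take $Z$ from Lemma~\ref{lem:euclid}. As $|X|+|Z|=n<k+n$, the pair $(X,Z)$ is settled by induction. One application of AV settles $(X,X\cup Z)$, and at most $k$ swaps settle $(X\cup Z,Y)$. Hence $(X,Y)$ is settled. All sets involved lie in $X\cup Y$. Axiom R is applied at most $(n-1)+k$ times, and AV at most $\max\{k,n-k\}\le n-1$ times.

If $k>n$, apply Lemma~\ref{lem:euclid} to $(Y,X)$ and the reverse of $Q$. We get $Z\subseteq X\setminus Y$ of size $k-n$ such that, for the original $Q$, we have $Z\wsd Y$ and $Z\cup Y$ is reached from $X$ by at most $n$ swaps. Induction settles $(Z,Y)$, AV settles $(Z\cup Y,Y)$, and the swaps settle $(X,Z\cup Y)$. The counts are symmetric.
\end{proof}

Thus, for an interval preorder, SD is the smallest extension that satisfies R and AV. In particular, these two axioms imply K and G. The theorem also describes better replies under any voting rule.

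\begin{proposition}
Let $f$ be any voting rule that returns a nonempty set of winners, with ties broken uniformly at random. Consider a voter whose preference $Q$ is an interval preorder. Her move from profile $\mathbf a$ to profile $\mathbf a'$ is a better reply under SD exactly when $Q$, Axioms R+AV and transitivity entail $f(\mathbf a')\succ f(\mathbf a)$.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{th:main} to $X=f(\mathbf a')$ and $Y=f(\mathbf a)$.
\end{proof}

\section{Characterization of the Preference Domain}
Theorem~\ref{th:main} has a converse when the agent has a unique best and a unique second-best alternative.

\begin{theorem}\label{th:domain}
Let $Q$ be a preorder with alternatives $t,t'$ such that $t\succ t'\succ c$ for all $c\in C\setminus\{t,t'\}$. Then R+AV characterize SD if and only if $Q$ is an interval preorder.
\end{theorem}
\begin{proof}
One direction is Theorem~\ref{th:main}. For the other, let $a,b,c,d$ be distinct alternatives with $a\succeq b$, $c\succeq d$, $a\not\succeq d$ and $c\not\succeq b$. Then $a,d$ are incomparable, since $d\succeq a$ would give $c\succeq b$. Likewise $c,b$ are incomparable. So none of the four is $t$ or $t'$. Put
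\[
X=\{t,t',a,c\},\qquad Y=\{t,a,b,c,d\}.
\]
Measure probability in units of $1/20$. Starting from $p_X$, move one unit from each of $t$ and $a$ to $b$, one unit from $c$ to $d$, two units from $t'$ to $b$, and three units from $t'$ to $d$. The result is $p_Y$, and no mass moved upwards or between incomparable alternatives. Hence $X\wsd Y$. Since $\{t\}$ is an upper set, $X\sd Y$.

Let $\mathcal I=\{V:X\wsd V\wsd Y\}$. Every $V\in\mathcal I$ has $1/5\le p_V(\{t\})\le1/4$, so $t\in V$ and $|V|\in\{4,5\}$. Obtain $\succeq^*$ from $\wsd$ by deleting every pair $V\wsd V'$ with
\[
V,V'\in\mathcal I,\qquad |V|=4,\qquad |V'|=5.
\]
The relation $\succeq^*$ is reflexive. To see that it is transitive, let $(V,V')$ be a deleted pair and suppose $V\wsd V''\wsd V'$. Then $V''\in\mathcal I$, so one of $(V,V'')$ and $(V'',V')$ is deleted too.

The two sets of a deleted pair $(V,V')$ have different sizes, and both contain $t$. We claim that they are not nested. Otherwise $V'=V\cup\{e\}$, and~\eqref{eq:mix} gives $V\wsd\{e\}$. This means that $v\succeq e$ for all $v\in V$. Since $X\wsd V$, the set $V$ meets the lower set generated by $a$, and also the one generated by $c$. Therefore $a\succeq e$ and $c\succeq e$. On the other hand, the upper set generated by $\{b,d\}$ contains $Y$, and hence contains $V'$ because $V'\wsd Y$. So $e\succeq b$ or $e\succeq d$. It follows that $c\succeq b$ or $a\succeq d$, a contradiction.

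Thus $\succeq^*$ agrees with $\wsd$, in both directions, on any two sets that have equal size, are disjoint, or are nested. Axioms R and AV mention only such pairs, so $\succeq^*$ satisfies them. But $X\not\succeq^*Y$.
\end{proof}

The construction gives a counterexample with six alternatives. It also shows that adding valid axioms about disjoint, nested or equal-sized sets cannot help. To cover every preorder, we let the averaging range over overlapping sets.

\begin{definition}
A list $B_1,\dots,B_s$ of nonempty subsets of $B$, $s\ge1$, is an \emph{even cover} of $B$ if its members have a common size and every element of $B$ lies in the same number of them. An extension satisfies \emph{Balanced Averaging} (\textbf{BA}) if, for every even cover and every nonempty $V$:
\begin{enumerate}
\item $V\succeq B_i$ for all $i$ implies $V\succeq B$;
\item $B_i\succeq V$ for all $i$ implies $B\succeq V$;
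\item in both cases, the conclusion is strict if some premise is strict.
\end{enumerate}
\end{definition}

The proof of the next proposition uses the standard decomposition of a regular bipartite multigraph into perfect matchings (K\H{o}nig's theorem).

\begin{proposition}\label{pr:all}
Axioms R+BA characterize SD for every preorder $Q$.
\end{proposition}
\begin{proof}
For an even cover, $p_B$ is the mean of the $p_{B_i}$. So SD satisfies BA.

Conversely, let $X\wsd Y$. By duality we may assume $k=|X|\le|Y|=n$. Form a bipartite graph with $n$ copies of each $x\in X$ on the left and $k$ copies of each $y\in Y$ on the right, joining copies of $x$ and $y$ when $x\succeq y$. The lower set $D$ generated by any $S\subseteq X$ has $n|S|\le n|X\cap D|\le k|Y\cap D|$. Hall's theorem therefore gives a perfect matching.

Merging copies turns this matching into a bipartite multigraph with left degrees $n$ and right degrees $k$. Add $n-k$ new left vertices, each joined once to every $y\in Y$. The result is $n$-regular, so it splits into $n$ perfect matchings. Let $Y_i$ be the set of partners of $X$ in the $i$th matching. Each $Y_i$ has size $k$, and each $y\in Y$ lies in exactly $k$ of them, so they form an even cover of $Y$.

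The matchings show that $X\wsd Y_i$ for all $i$. If $X\sd Y$, then one of these dominances is strict. By Lemma~\ref{lem:equal}, R derives all of them, with strictness where it holds. Now apply BA.
\end{proof}

\section{Characterization of the Indispensable Comparisons}
Could AV be replaced by further unconditional axioms in the style of K, G and R? Throughout this section $Q$ is linear, so $\wsd$ is antisymmetric. We list sets from best to worst, as in $Y=\{y_1\succ\dots\succ y_n\}$.

An unconditional axiom is \emph{sound} if SD satisfies it. The reflexive and transitive closure of the pairs listed by sound unconditional axioms is an extension that satisfies them. So such axioms entail a comparison only if a chain of listed pairs joins its two sets. Call $(X,Y)$ a \emph{cover} if $X\sd Y$ and no $V$ has $X\sd V\sd Y$. Every unconditional characterization of SD must list all covers. Conversely, requiring $X\succ Y$ for all covers characterizes SD, because $C$ is finite.

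\begin{definition}
For $Y=\{y_1\succ\dots\succ y_n\}$ and $1\le k\le n$, the \emph{$k$-thinning} of $Y$ is the $k$-element set
\[
T_k(Y)=\{y_{\floor{in/k}+1}: 0\le i<k\}.
\]
\end{definition}
For example, if $n=5$ then $T_3(Y)=\{y_1,y_2,y_4\}$. For $|X|=k\le n$, the known componentwise test for SD \citep{can2009,meir2016} can be written as
\begin{equation}\label{eq:test}
X\wsd Y\quad\iff\quad x_{i+1}\succeq y_{\floor{in/k}+1}\ \text{ for all }0\le i<k\quad\iff\quad X\wsd T_k(Y).
\end{equation}
To verify it, note that the largest upper set with exactly $i<k$ elements of $X$ is $\{c:c\succ x_{i+1}\}$. The SD inequality for this set says that it has at most $\floor{in/k}$ elements of $Y$. Upper sets containing all of $X$ impose no condition. This proves the first equivalence, and applying it to $T_k(Y)$ in place of $Y$ proves the second.

\begin{theorem}\label{th:covers}
Let $Q$ be linear, $k=|X|$ and $n=|Y|$. Then $(X,Y)$ is a cover if and only if one of the following holds:
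\begin{enumerate}
\item[(a)] $X=W\cup\{a\}$ and $Y=W\cup\{b\}$, where $\emptyset\ne W\subseteq C\setminus\{a,b\}$ and $b$ is ranked immediately below $a$ in $Q$.
\item[(b)] $k<n\le2k$, $X=T_k(Y)$, and every element of $Y\setminus X$ is ranked immediately below an element of $X$ in $Q$.
\item[(c)] $(Y,X)$ satisfies (b) for the reverse of $Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
By duality we may assume $k\le n$. Call the positions $\floor{in/k}+1$, $0\le i<k$, \emph{selected}. If $k<n\le2k$, the selected positions start at $1$, increase in steps of $1$ or $2$, and end at $n-1$. In that case every unselected position directly follows a selected one.

\emph{Necessity.} Let $(X,Y)$ be a cover. If $k=n$, Lemma~\ref{lem:equal} shows that $Y$ results from $X$ by one swap, say $X=W\cup\{a\}$ and $Y=W\cup\{b\}$ with $a\succ b$. If $W$ were empty, $\{a,b\}$ would lie strictly between them. Suppose $a\succ c\succ b$. Then $W\cup\{c\}$ lies strictly between them if $c\notin W$, and $(W\setminus\{c\})\cup\{a,b\}$ does if $c\in W$. So (a) holds.

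If $k<n$, then $X\wsd T_k(Y)\sd Y$ by~\eqref{eq:test}, so $X=T_k(Y)$. If $n>2k$, then $T_k(T_{2k}(Y))=T_k(Y)$, and $T_{2k}(Y)$ lies strictly between $X$ and $Y$. Hence $n\le2k$. Now let $y_j\notin X$, so that $y_{j-1}\in X$. If $y_{j-1}\succ c\succ y_j$ for some $c$, then $V=(Y\setminus\{y_j\})\cup\{c\}$ has $T_k(V)=X$, and $X\sd V\sd Y$. So (b) holds.

\emph{Sufficiency.} In both cases $X\sd Y$. Let $X\wsd V\wsd Y$.

In case (a), $p_X$ and $p_Y$ agree on every upper set except $\{c:c\succeq a\}$. So $p_V$ agrees with them on those upper sets, and hence on every alternative other than $a,b$. As $W\ne\emptyset$, we get $|V|=k$ and $W\subseteq V\subseteq W\cup\{a,b\}$. Thus $V\in\{X,Y\}$.

In case (b), $y_1$ is the best element of both $X$ and $Y$. So $V$ has no element above $y_1$, and $1/n\le p_V(\{y_1\})\le1/k$. Hence $k\le|V|\le n$.
\begin{itemize}
\item If $|V|=k$, then $V\wsd T_k(Y)=X$ by~\eqref{eq:test}, so $V=X$.
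\item If $k<|V|<n$, consider $D=\{c:y_{n-1}\succeq c\}$. We have $1/k=p_X(D)\le p_V(D)\le p_Y(D)=2/n$. This gives $1<|V\cap D|<2$, which is impossible.
\item If $|V|=n$, then~\eqref{eq:test} gives $v_j\succeq y_j$ for all $j$, and $y_j\succeq v_j$ for selected $j$. For unselected $j$ we get $y_{j-1}=v_{j-1}\succ v_j\succeq y_j$. Since $y_j$ is immediately below $y_{j-1}$ in $Q$, again $v_j=y_j$. Thus $V=Y$.\qedhere
\end{itemize}
\end{proof}

\begin{observation}
For linear $Q$ and $m\ge3$, Theorem~\ref{th:main} fails if we drop R, or either of the two comparisons in the conclusion of AV.
\end{observation}
Indeed, deleting one cover from $\wsd$ leaves a partial order. Write $C=\{c_1\succ\dots\succ c_m\}$. Deleting $(\{c_1,c_2\},\{c_1,c_3\})$ preserves AV. Deleting $(\{c_1\},\{c_1,c_2\})$ preserves R and the part of AV that compares $X\cup Y$ with $Y$. The remaining case is dual.

\begin{definition}
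An unconditional axiom is \emph{monadic} if, on every finite linear order, the pairs $(X,Y)$ that it lists are those satisfying one fixed formula of monadic second-order logic. Such a formula may use the order on alternatives, equality, membership, Boolean connectives, and quantifiers over alternatives and over sets of alternatives.
\end{definition}
Axioms K, G and R are monadic.

\begin{theorem}\label{th:mso}
Fix finitely many monadic unconditional axioms that are sound on all finite linear orders. For every sufficiently large $m$, they do not characterize SD on a linear order with $m$ alternatives.
\end{theorem}
\begin{proof}
Encode $(Q,X,Y)$ by a word of length $m$ over four letters, whose $i$th letter records whether the $i$th best alternative belongs to $X$ and whether it belongs to $Y$. Write $\alpha$ for ``both'', $\beta$ for ``only $Y$'', and $\gamma$ for ``neither''. A language of finite words that is definable in monadic second-order logic is regular \citep{buchi1960,elgot1961}. So some deterministic finite automaton, with $N$ states, accepts exactly the encodings of the listed pairs.

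Let $m=2s+2+e$, where $s\ge N$ and $e\in\{0,1\}$. The word
\[
\alpha^s\beta\,\alpha^s\beta\,\gamma^e
\]
encodes a pair with $|Y|=2s+2$ and $X=T_{2s}(Y)$. By Theorem~\ref{th:covers}(b), this pair is a cover. If the axioms characterize SD on $m$ alternatives, the word is therefore accepted.

Two of the prefixes $\alpha^0,\dots,\alpha^s$ lead to the same state. Hence $\alpha^{r}\beta\,\alpha^s\beta\,\gamma^e$ is also accepted for some $0\le r<s$. Let $(X',Y')$ be the pair it encodes, and let $U$ consist of the best $r+1$ alternatives. Since $r<s$,
\[
p_{X'}(U)=\frac{r}{r+s}\ <\ \frac{r+1}{r+s+2}=p_{Y'}(U).
\]
So a listed pair violates SD, contradicting soundness.
\end{proof}

Finally, we locate the point at which K+G+R stop being sufficient. The ``if'' part below is implicit in Meir's proof for Plurality. The ``only if'' part shows that it extends to no other pair of sizes.

\begin{proposition}\label{pr:KGR}
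Let $Q$ be linear and $1\le k,n\le m$. Axioms K+G+R and transitivity entail $X\succ Y$ for all $X\sd Y$ with $|X|=k$ and $|Y|=n$, if and only if $\min\{k,n\}=1$ or $|k-n|\le1$.
\end{proposition}
\begin{proof}
By duality assume $k\le n$. Suppose that $k=1$ or $n\le k+1$, and let $X\sd Y$. Then $T_k(Y)$ consists of the best $k$ elements of $Y$. By~\eqref{eq:test} and Lemma~\ref{lem:equal}, swaps lead from $X$ to $T_k(Y)$. Axiom G then adds the remaining elements of $Y$, from best to worst. Every step is strict, and there is at least one because $X\ne Y$.

Suppose now that $k\ge2$ and $n\ge k+2$. Let $g(V)$ be the $k$th best element of $V$, or its worst element if $|V|<k$. Every pair $(V,V')$ listed by K, G or R has $g(V)\succeq g(V')$, so the same holds for every entailed comparison. Take any $Y$ of size $n$ and let $X=T_k(Y)$, so that $X\sd Y$. Since $(k-1)n\ge(k-1)(k+2)\ge k^2$,
\[
g(Y)=y_k\ \succ\ y_{\floor{(k-1)n/k}+1}=g(X).
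\]
Hence $X\succ Y$ is not entailed.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Barber\`a et~al.(2004)]{barbera2004}
S.~Barber\`a, W.~Bossert, and P.~K. Pattanaik.
Ranking sets of objects.
In \emph{Handbook of Utility Theory}, volume~2. Kluwer, 2004.

\bibitem[Bolker(1967)]{bolker1967}
E.~D. Bolker.
A simultaneous axiomatization of utility and subjective probability.
\emph{Philosophy of Science}, 34:333--340, 1967.

\bibitem[B\"uchi(1960)]{buchi1960}
J.~R. B\"uchi.
Weak second-order arithmetic and finite automata.
\emph{Zeitschrift f\"ur mathematische Logik und Grundlagen der Mathematik}, 6:66--92, 1960.

\bibitem[Can et~al.(2009)]{can2009}
B.~Can, B.~Erdamar, and M.~R. Sanver.
Expected utility consistent extensions of preferences.
\emph{Theory and Decision}, 67(2):123--144, 2009.

\bibitem[Elgot(1961)]{elgot1961}
C.~C. Elgot.
Decision problems of finite automata design and related arithmetics.
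\emph{Transactions of the American Mathematical Society}, 98:21--51, 1961.

\bibitem[Fishburn(1970)]{fishburn1970}
P.~C. Fishburn.
Intransitive indifference with unequal indifference intervals.
\emph{Journal of Mathematical Psychology}, 7:144--149, 1970.

\bibitem[Fishburn(1972)]{fishburn1972}
P.~C. Fishburn.
Even-chance lotteries in social choice theory.
\emph{Theory and Decision}, 3:18--40, 1972.

\bibitem[G\"ardenfors(1976)]{gardenfors1976}
P.~G\"ardenfors.
Manipulation of social choice functions.
\emph{Journal of Economic Theory}, 13(2):217--228, 1976.

\bibitem[Gravel et~al.(2012)]{gravel2012}
N.~Gravel, T.~Marchant, and A.~Sen.
Uniform expected utility criteria for decision making under ignorance or objective ambiguity.
\emph{Journal of Mathematical Psychology}, 56:297--315, 2012.

\bibitem[Kelly(1977)]{kelly1977}
J.~S. Kelly.
Strategy-proofness and social choice functions without singlevaluedness.
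\emph{Econometrica}, 45:439--446, 1977.

\bibitem[Kothiyal et~al.(2014)]{kothiyal2014}
A.~Kothiyal, V.~Spinu, and P.~P. Wakker.
Average utility maximization: a preference foundation.
\emph{Operations Research}, 62(1):207--218, 2014.

\bibitem[Meir(2016)]{meir2016}
R.~Meir.
Random tie-breaking with stochastic dominance.
arXiv:1609.01682, 2016.

\bibitem[Roth(1985)]{roth1985}
A.~E. Roth.
The college admissions problem is not equivalent to the marriage problem.
\emph{Journal of Economic Theory}, 36(2):277--288, 1985.

\end{thebibliography}
\end{document}
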